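\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DL}{\mathcal{D}_L}
\newcommand{\Diff}{\mathrm{Diff}_c}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cost}{\operatorname{cost}}

\title{The Depth of Neural Ordinary Differential Equations\\ for Approximating Bi-Lipschitz Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositions of neural ordinary differential equations (NODEs) approximate diffeomorphisms uniformly. Teshima et al.\ asked how many layers this takes when only a bi-Lipschitz constant of the target is prescribed. We study this question for layers with $1$-Lipschitz vector fields. In every dimension $d\neq4$, we show that $O(\log(1/\eps))$ autonomous ReLU layers, with $O(\eps^{-d})$ weights in total, approximate every $L$-bi-Lipschitz homeomorphism within $\eps$. These networks are stable, meaning that their hidden maps are uniformly bi-Lipschitz. The depth is optimal among stable networks for $d\ge2$, and among all networks for $d=2$. For $d=3$ and $d\geq5$, giving up stability saves depth: $O(\sqrt{\log(1/\eps)\log\log(1/\eps)})$ time-dependent layers suffice, while $\Omega(\log\log(1/\eps))$ remain necessary. The same depth bounds hold for invertible residual networks.
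\end{abstract}

\section{Introduction}

A \emph{neural ordinary differential equation} (NODE) \cite{Chen} moves its input along the flow of a learned vector field. The resulting map is automatically invertible, which has made NODEs a standard component of invertible neural networks and normalizing flows.

Teshima et al.\ \cite{Teshima} proved that finitely many NODE layers, followed by an affine map, approximate any $C^2$-diffeomorphism of $\R^d$ uniformly on compact sets. Their proof rests on the simplicity of a diffeomorphism group and gives no estimate. They left open how many layers a target with a given bi-Lipschitz constant requires. The obvious approach fails: mollifying or interpolating a bi-Lipschitz map can destroy its injectivity, and so can joining it linearly to the identity.

We show that, for $d\geq2$ and $d\neq4$, the answer is $\Theta(\log(1/\eps))$ if the network is required to remain well conditioned. In the plane the answer is the same without this requirement. In higher dimensions it is not, because an ill-conditioned network can work on many scales of the target at once. The upper bounds come from a quantitative structure theorem, which builds any bi-Lipschitz homeomorphism scale by scale from a finite list of vector fields.

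\section{Preliminaries and goal}

\subsection{Neural ordinary differential equations}

Throughout, $K=[-1,1]^d$. A map $f$ is \emph{$L$-bi-Lipschitz} if $L^{-1}|x-y|\le|f(x)-f(y)|\le L|x-y|$ for all $x,y$ in its domain.

\begin{definition}[Layers and networks]
A \emph{layer} is the time-one map of an equation $\dot z=v(z,t)$ on $\R^d$, where $v$ is $1$-Lipschitz in $z$ and piecewise continuous in $t$. It is \emph{autonomous} if $v$ does not depend on $t$. A \emph{network of depth $k$} is a composition $W\circ\psi_k\circ\dots\circ\psi_1$ of $k$ layers and an invertible affine map $W$.
\end{definition}

A field with Lipschitz constant $a$ thus counts as $\lceil a\rceil$ layers. Without a normalization of this kind, the complexity of the target can be hidden in the Lipschitz constants of a few fields; see Section~\ref{sec:related}.

\begin{definition}[Stability]
Running the $k$ fields one after another gives the \emph{hidden maps} $h_t$, $0\le t\le k$, with $h_0=\Id$ and $h_k=\psi_k\circ\dots\circ\psi_1$. The network is \emph{$\Lambda$-stable} if every $h_t|_K$ is $\Lambda$-bi-Lipschitz.
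\end{definition}

Every network of depth $k$ is $e^k$-stable. Bi-Lipschitz bounds independent of the depth are what keeps a deep invertible network numerically invertible \cite{Exploding}.

\subsection{Goal: the depth needed for a bi-Lipschitz class}

\begin{definition}[Required depth]
Let $\DL$ be the set of $L$-bi-Lipschitz homeomorphisms of $\R^d$. A network $g$ \emph{$\eps$-approximates} $f$ if $\sup_K|f-g|\le\eps$. Let $N_d(L,\eps,\Lambda)$ be the least $k$ such that every $f\in\DL$ is $\eps$-approximated by a $\Lambda$-stable network of depth $k$. We write $\Lambda=\infty$ when stability is not required.
\end{definition}

\paragraph{Our goal.} We want the growth of $N_d(L,\eps,\Lambda)$ as $\eps\to0$. From now on $0<\eps<1/64$, and $c,C$ denote positive constants that depend only on $d$ and $L$.

\section{Main results}

\begin{theorem}[Logarithmic depth suffices]\label{thm:upper}
Let $d\neq4$. Every $f\in\DL$ is $\eps$-approximated by a $C$-stable network of depth at most $C\log(1/\eps)$. Its layers are autonomous, and their vector fields are ReLU networks with at most $C\eps^{-d}$ nonzero weights in total.
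\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $L>1$. There is an exponent $q=q(d)$, with $q(2)=0$, for which the following holds. For each $\eps$ there is a $C^\infty$-diffeomorphism $f\in\DL$ such that every $\Lambda$-stable network of depth $k$ that $\eps$-approximates $f$ satisfies
\[
(k+1)\,\Lambda^{q}\ \ge\ c\log(1/\eps).
\]
\end{theorem}

The dependence on $\Lambda$ cannot be removed in higher dimensions.

\begin{theorem}[Sublogarithmic depth]\label{thm:fast}
Let $d=3$ or $d\ge5$. Every $f\in\DL$ is $\eps$-approximated by a network of depth at most $C\sqrt{\log(1/\eps)\log\log(1/\eps)}$.
\end{theorem}

Combining these theorems, and taking $\Lambda=e^k$ in Theorem~\ref{thm:lower} for the last lower bound, gives the following.

\begin{corollary}\label{cor}
Fix $L>1$ and $d\ge2$ with $d\ne4$, and let $\eps\to0$.
\begin{enumerate}
\item[(i)] $N_d(L,\eps,\Lambda)=\Theta(\log(1/\eps))$ for every fixed finite $\Lambda\ge C$.
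\item[(ii)] $N_2(L,\eps,\infty)=\Theta(\log(1/\eps))$.
\item[(iii)] If $d\geq3$, then $c\log\log(1/\eps)\le N_d(L,\eps,\infty)\le C\sqrt{\log(1/\eps)\log\log(1/\eps)}$.
\end{enumerate}
The same bounds hold if the targets are restricted to $C^\infty$-diffeomorphisms in $\DL$.
\end{corollary}

\paragraph{Proof outline.}
For Theorem~\ref{thm:upper} (Appendix~\ref{app:upper}), we replace $f$ at each dyadic scale by a diffeomorphism with only finitely many local patterns. The replacement is made by local rules. As a result, consecutive scales differ by boundedly many arrays of disjointly supported diffeomorphisms from a finite list, and each array takes boundedly many layers.

For Theorem~\ref{thm:lower} (Appendix~\ref{app:lower}), the target spirals around a subspace of codimension two. We measure the spiraling by a solid angle of size $\log(1/\eps)$. A square function estimate shows that one layer changes its average by at most $C\Lambda^q$, however many scales the layer acts on.

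For Theorem~\ref{thm:fast} (Appendix~\ref{app:fast}), we split the $m\approx\log(1/\eps)$ scales into $J$ blocks and run all blocks at once. Each block is modified so that its derivative at any given point is nearly a fixed scalar, except during a time $O(\log m)$. During that time the finer blocks wait at that point. The total time is $O(m/J+J\log m)$. The modification uses the finiteness of $\pi_1(SO(d))$, which fails in the plane.

\section{Related work and Discussion}\label{sec:related}

\paragraph{Universality and rates for NODEs.}
The results of \cite{Teshima,Ishikawa} are qualitative. Rouhvarzi and Kratsios \cite{RK} show that a number of autonomous flows depending only on $d$ represents every compactly supported diffeomorphism in the identity component, and they derive approximation rates. The Lipschitz constants of their fields depend on the target and enter the error bound exponentially. Theorem~\ref{thm:lower} shows that the sum of such constants cannot be controlled by a bi-Lipschitz constant alone. Cheng et al.\ \cite{Cheng} identify the minimal time needed to reach a map to arbitrary accuracy with a sub-Finsler distance. For $1$-Lipschitz fields this distance is infinite for some members of $\DL$, and we estimate how fast the time diverges. Jin et al.\ \cite{Jin} approximate bi-Lipschitz maps by coupling-based networks. To our knowledge, no earlier work bounds the depth of Lipschitz-normalized NODEs by a function of $L$ and $\eps$ of optimal order in $\eps$.

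\paragraph{Invertible residual networks.}
A block $\Id+u$ with $\Lip u\le\frac12$, as in \cite{iResNet}, is a layer with field $u\circ(\Id+tu)^{-1}$. Conversely, a layer is a composition of three such blocks, because $e^{1/3}-1<\frac12$. So Corollary~\ref{cor} also holds for these networks. Bartlett et al.\ \cite{BEL} factor smooth bi-Lipschitz maps into near-identity blocks, with bounds that depend on the Lipschitz constant of the derivative. Our bounds use no such information.

\paragraph{Size of the vector fields.}
For $L>1$, inserting or omitting a small bump in each of $c\eps^{-d}$ disjoint cubes gives exponentially many members of $\DL$ at mutual distance at least $3\eps$. Hence the weight count in Theorem~\ref{thm:upper} is optimal up to a logarithm among networks encoded with $O(\log(1/\eps))$ bits per weight. The fields in Theorem~\ref{thm:fast} are time-dependent. After slowing them by a factor $\sqrt d$, they too can be replaced by ReLU networks, by fine piecewise affine interpolation in $(z,t)$.

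\paragraph{Bi-Lipschitz geometry and the origin of the tools.}
Daneri and Pratelli \cite{DP} smooth planar bi-Lipschitz maps with controlled distortion. David, Romney and Schul \cite{DRS} factor bi-Lipschitz maps into maps of small distortion outside a set of small measure. Our approximations have no exceptional set. The logarithmic spiral is the classical test case for such factorizations \cite{FH}, and the planar case of Theorem~\ref{thm:lower} is the elementary bound on rotation under a Lipschitz flow (see \cite{CY}).

Gluing finitely many local models along a colored family of cubes is a technique of Tukia and V\"ais\"al\"a \cite{TV}, who follow an idea of Carleson. We combine it with smoothing theory, and use the locality of the gluing to connect consecutive scales. The use of simplicity to obtain autonomous flows is from \cite{Teshima}. Our square function estimate is of Dorronsoro's type \cite{Dorronsoro}. The moving gaps in Appendix~\ref{app:fast} are modeled on the shifted grids in Kolmogorov's superposition theorem \cite{Kolmogorov}, and Lemma~\ref{lem:belt} is a form of Dirac's belt trick.

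\section{Conclusion}

For $d\geq2$ and $d\ne4$, stable NODEs need depth $\Theta(\log(1/\eps))$ on a bi-Lipschitz class, and instability lowers this order exactly when $d\geq3$. Three points remain unsettled.
\begin{itemize}
\item The bounds in Corollary~\ref{cor}(iii) do not match.
\item The constants in our upper bounds come from compactness and are not explicit in $L$.
\item For $d=4$ the lower bound holds, but we obtain the upper bounds only with one extra coordinate, by applying them to $f\times\Id_\R$. Even qualitative piecewise affine approximation of bi-Lipschitz embeddings is listed as open in that dimension \cite[Remark~1.4]{DRS}.
\end{itemize}

\appendix
\section*{Appendices}
Diffeomorphisms are $C^\infty$, and products of maps are compositions. We use the following notation.

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$Q(x,r)$ & The closed cube $x+[-r,r]^d$\\
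$\|\cdot\|$ & Supremum of the Euclidean or operator norm\\
$\eta$-close & At uniform distance at most $\eta$\\
$\exp X$ & Time-one map of the autonomous field $X$\\
$\Diff$ & Group of compactly supported diffeomorphisms of $\R^d$\\
$\mathcal U(\delta)$ & Diffeomorphisms of $\R^d$ that are $\delta$-close to a member of $\DL$\\
$g^{[j]}$ & The rescaled map $x\mapsto2^jg(2^{-j}x)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix $d\ne4$.

\subsection{Lemmas and known facts}

The first fact is the extension form of the Edwards--Kirby deformation theorem \cite[Theorem~5.1]{EK}.

\begin{fact}\label{fact:EK}
Let $U\subset\R^d$ be open, $E\subset U$ compact, $A\subset\R^d$ closed, and $V$ a neighborhood of $A$. For each $\eta>0$ there is $\delta>0$ with the following property. Let $\gamma:U\to\R^d$ be an embedding that is $\delta$-close to $\Id$ and equals $\Id$ on $U\cap V$. Then $\gamma$ agrees on $E$ with a homeomorphism $\hat\gamma$ of $\R^d$ that is $\eta$-close to $\Id$ and equals $\Id$ on $A\cup(\R^d\setminus U)$.
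\end{fact}

\begin{fact}[Smoothing theory]\label{fact:smooth}
(a) Every homeomorphism of $\R^d$ is a uniform limit of diffeomorphisms.

(b) Let $Z\subset\R^d$ be a closed polyhedron with bounded complement. The homeomorphisms of $\R^d$ that are local diffeomorphisms near $Z$ fall into finitely many classes with the following property. If $h,h'$ lie in one class and $\eta>0$, then $h\,e\,h'^{-1}$ is a diffeomorphism for some homeomorphism $e$ that is $\eta$-close to $\Id$ and equals $\Id$ on $Z$.
\end{fact}

For $d\le3$ this is the relative approximation theorem \cite{Moise,Munkres}, and there is one class. For $d\ge5$ the class of $h$ is the concordance class, relative to $Z$, of the smooth structure pulled back by $h$. These classes correspond to homotopy classes of maps $\R^d/Z\to\mathrm{Top}/O$ \cite[Essay~IV, \S10]. They are finite in number because the homotopy groups of $\mathrm{Top}/O$ are finite \cite[Essay~V, \S5]{KS}. The map $e$ is given by the theorem that concordance implies isotopy \cite[Essay~I, Theorem~4.1]{KS}. The same two theorems give (a), since $\R^d$ is contractible.

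\begin{fact}\label{fact:diff}
(a) The identity component of $\Diff$ is simple \cite{Thurston}. Hence it is generated by the maps $\exp X$ with $X$ smooth and compactly supported.

(b) The group $\pi_0\Diff$ is trivial for $d\le3$ \cite{Smale,Cerf3} and finite for $d\ge5$ \cite{Cerf,KM}.

(c) An orientation-preserving diffeomorphism of $\R^d$ agrees on any given ball with a member of the identity component of $\Diff$ \cite{Palais}.
\end{fact}

\begin{definition}[Patterns, moves and local rules]
For $n\in\Z^d$, the \emph{pattern} of $g$ on $Q(n,r)$ is the map $x\mapsto g(n+x)$ on $Q(0,r)$, taken modulo the addition of vectors of $\Z^d$. A family of diffeomorphisms of $\R^d$ has \emph{finite type} if its members have, in total, finitely many patterns on the cubes $Q(n,1)$.

A \emph{move of radius $R$} with \emph{centers} $S\subset\Z^d$ is a diffeomorphism that equals $\Id$ outside the pairwise disjoint cubes $Q(n,R)$, $n\in S$. Its restrictions to these cubes, translated to the origin and extended by $\Id$, are its \emph{pieces}.

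A \emph{local rule} is a map $g\mapsto g\mu$, defined on some family of diffeomorphisms. Here $\mu$ is a move of radius $4$ whose centers form a fixed coset of $9\Z^d$, and whose piece at $n$ is a function of the pattern of $g$ on $Q(n,4)$.
\end{definition}

Adjacent cubes $Q(n,1)$ overlap, so a family of finite type has finitely many patterns on cubes of any fixed radius. Its members are uniformly bi-Lipschitz, and their derivatives of each positive order are uniformly bounded. Finite type is preserved by local rules and by $g\mapsto g^{[1]}$. A move can be \emph{split} into $M^d$ commuting moves, each with its centers in one coset of $M\Z^d$.

\begin{lemma}[Reduction to finite type]\label{lem:rules}
Let $p=9^d$. For every $\eta>0$ there are $\delta\in(0,1)$ and local rules $T_1,\dots,T_p$, all of whose moves are $\eta$-close to $\Id$, such that $T=T_p\cdots T_1$ is defined on $\mathcal U(\delta)$ and $T\,\mathcal U(\delta)$ has finite type.
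\end{lemma}

\begin{proof}
Let $S_1,\dots,S_p$ be the cosets of $9\Z^d$, and let $A_i(r)$ be the union of the cubes $Q(n,r)$ with $n\in S_1\cup\dots\cup S_i$. Fix radii
\[
2=r_0>r_1'>r_1>\dots>r_p'>r_p>1.
\]
At step $i$ and a center $n\in S_i$, we use Facts~\ref{fact:EK} and~\ref{fact:smooth}(b) with
\begin{gather*}
U=\operatorname{int}Q(n,3),\quad E=Q(n,r_{i-1}),\quad A=A_{i-1}(r_i'),\quad V=A_{i-1}(r_{i-1}),\\
Z=Q(n,r_i')\cup A_{i-1}(r_i)\cup\bigl(\R^d\setminus\operatorname{int}Q(n,4)\bigr).
\end{gather*}
After translation by $-n$, these sets depend only on $i$.

Choose constants backwards, starting from $\delta_p=1$. Given $\delta_i$, take
\[
0<\eta_i<\min\{\eta/3,\ r_i'-r_i,\ \delta_i/(6L)\}.
\]
Then take $\delta_{i-1}\le\delta_i/2$ so that $5L\delta_{i-1}$ is less than $1$ and less than the number that Fact~\ref{fact:EK} provides for $\eta_i$. Put $\delta=\delta_0$. We construct the rules inductively so that $\mathcal G_i=T_i\cdots T_1\mathcal U(\delta)$ lies in $\mathcal U(\delta_i)$ and has finitely many patterns on the cubes $Q(n,r_i)$ with $n\in S_1\cup\dots\cup S_i$.

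Consider the patterns of $\mathcal G_{i-1}$ on the cubes $Q(n,4)$, $n\in S_i$. Translate $n$ to $0$, and represent each pattern by the map $G$ with $G(0)\in[0,1)^d$. These maps are uniformly bounded and $\delta_{i-1}$-close to $L$-bi-Lipschitz maps. By the Arzel\`a--Ascoli theorem, they fall into finitely many groups of uniform diameter at most $3\delta_{i-1}$. By induction and boundedness, they have finitely many restrictions to $V\cap Q(0,4)$. We may therefore assume that the members of a group agree on that set.

Fix a member $F$ of a group. For each $G$ in the group, $\gamma_G=G^{-1}F$ is defined on $U$ and is $5L\delta_{i-1}$-close to $\Id$. This follows from the inequality $|x-y|\le L(|g(x)-g(y)|+2\delta_{i-1})$ for a global map $g\in\mathcal U(\delta_{i-1})$ extending $G$. Moreover $\gamma_G=\Id$ on $U\cap V$. Fact~\ref{fact:EK} gives a homeomorphism $\hat\gamma_G$, which is a local diffeomorphism near $Z$.

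Subdivide the group according to the class of $\hat\gamma_G$ in Fact~\ref{fact:smooth}(b), and choose one member $G_*$ of each part. For $G$ in the part of $G_*$ we obtain a diffeomorphism
\[
\mu_G=\hat\gamma_G\,e\,\hat\gamma_{G_*}^{-1}.
\]
It is $3\eta_i$-close to $\Id$, and it equals $\Id$ on $A_{i-1}(r_i)$ and outside $Q(0,4)$. If $x\in Q(0,r_i)$, then $y=\hat\gamma_{G_*}^{-1}(x)$ lies in $Q(0,r_i')$, so
\[
G\mu_G(x)=G\gamma_G(y)=F(y)=G_*(x).
\]

Let $T_i$ be the local rule with pieces $\mu_G$. It produces only the patterns of the maps $G_*$ on the cubes $Q(n,r_i)$, $n\in S_i$. It changes nothing on $A_{i-1}(r_i)$. Finally $\mathcal G_i\subset\mathcal U(\delta_{i-1}+3L\eta_i)\subset\mathcal U(\delta_i)$.
\end{proof}

\begin{lemma}[Moves are products of flows]\label{lem:moves}
Let $\mathcal A\subset\Diff$ be finite. There are $\ell$ and constants $C_b$ such that every move with pieces in $\mathcal A$ equals $\exp X_1\cdots\exp X_\ell$ for smooth fields with $\|D^bX_i\|\le C_b$ for all $b\ge0$.
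\end{lemma}

\begin{proof}
Write $a_n(x)=n+a(x-n)$. By splitting, it suffices to treat $\prod_{n\in S}a_n$ for a single $a\in\mathcal A$, where $S$ lies in a coset $\mathcal L$ of $M\Z^d$ and $M$ is a large constant of our choice.

Suppose first that $a$ is in the identity component. Write $a=\exp Y_1\cdots\exp Y_\ell$ by Fact~\ref{fact:diff}(a). Take $M$ larger than the diameter of the union of the supports of the $Y_i$. Then $X_i=\sum_{n\in S}Y_i(\cdot-n)$ works.

In general, let $o$ be the order of $a$ in $\pi_0\Diff$, which is finite by Fact~\ref{fact:diff}(b). Take $M$ so that the $a_n$, $n\in\mathcal L$, have disjoint supports. Summing along lines, we find $u:\mathcal L\to\{0,\dots,o-1\}$ and $w:\mathcal L\to\{0,1\}$ with
\[
\mathbf 1_S(n)=u(n)-u(n-Me_1)+o\,w(n).
\]
Both $a^o$ and $\tilde a=a\,a_{Me_1}^{-1}$ lie in the identity component, and
\[
\prod_{n\in S}a_n=\prod_{n\in\mathcal L}\tilde a_n^{\,u(n)}\prod_{n\in\mathcal L}a_n^{\,o\,w(n)}.
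\]
All factors commute. Sorting them by exponent and splitting into sparser cosets reduces the claim to the first case.
\end{proof}

\begin{proposition}[Quantitative structure theorem]\label{prop}
For every $f\in\DL$ and every integer $m\ge1$, there are an isometry $W$ and a smooth path $(f_s)_{0\le s\le m}$ of diffeomorphisms of $\R^d$, with $f_0=\Id$, such that:
\begin{enumerate}
\item[(a)] $\sup_K|f-Wf_m|\le C2^{-m}$;
\item[(b)] $f_s$ is $C$-bi-Lipschitz, and $\|\partial_s^aD^bf_s\|\le C2^{(b-1)s}$ for $1\le a+b\le3$;
\item[(c)] for each integer $0\le j<m$, the path on $[j,j+1]$ is obtained, up to a change of time, by running at most $C$ autonomous fields $v$ for unit time each, and $\|D^bv\|\le C2^{(b-1)j}$ for $b=0,1,2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:rules} with $\eta=1$ to get $T$ and $\delta$. Apply it again with $\eta'=\delta/(4pL)$ to get $T'$ and $\delta'$. We may assume $\delta'\le\delta/2$. By Fact~\ref{fact:smooth}(a), there is a diffeomorphism $g$ that is $2^{-m}\delta'$-close to $f$. For $0\le j\le m$, define $F_j$ by $F_j^{[j]}=T'g^{[j]}$. Then $\|F_j-f\|\le2^{-j}$, and the maps $F_j^{[j]}$ lie in a family of finite type that depends only on $d$ and $L$.

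\emph{Connecting consecutive scales.} Fix $j<m$, and put $G=F_j^{[j+1]}$ and $G'=F_{j+1}^{[j+1]}$. Each is the product of $g^{[j+1]}$ and $p$ moves that have radius at most $8$ and are $2\eta'$-close to $\Id$. Put $R=8p+9$, and split all these moves into cosets of $(2R+1)\Z^d$. Remove the moves of $G$ one at a time, and then append those of $G'$. This gives a chain $G=G_0,\dots,G_l=G'$ with $l\le C$, which lies in $\mathcal U(\delta'+2pL\eta')\subset\mathcal U(\delta)$.

The value $TG_i(x)$ depends only on the restriction of $G_i$ to $Q(x,8p)$. Hence $(TG_i)^{-1}TG_{i+1}$ is a move of radius $R$. Now consider the chain
\[
G,\ T_1G,\ T_2T_1G,\ \dots,\ TG=TG_0,\ TG_1,\ \dots,\ TG_l=TG',\ \dots,\ T_1G',\ G'.
\]
It has bounded length. All its members lie in a fixed family of finite type, by Lemma~\ref{lem:rules} and because $G$ and $G'$ do. For consecutive members $H,H'$, the map $H^{-1}H'$ is a move of radius $4$ or $R$. Each of its pieces is determined by the patterns of $H$ and $H'$ on the corresponding cube, because $H=H'$ on the boundary of that cube. So all pieces lie in a finite set that depends only on $d$ and $L$. Lemma~\ref{lem:moves} and rescaling give
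\begin{equation}\label{eq:step}
F_{j+1}=F_j\exp X_{j,1}\cdots\exp X_{j,\ell},\qquad \ell\le C,\qquad\|D^bX_{j,i}\|\le C_b2^{(b-1)j}.
\end{equation}

\emph{The path.} The set $F_0^{-1}F_{m-1}(K)$ lies in a ball of radius $C$ about $0$. There are finitely many possibilities for $F_0$ on this ball, modulo $\Z^d$. By Fact~\ref{fact:diff}(c), $F_0=Wh$ there, where $W$ is an isometry and $h$ belongs to a fixed finite subset of the identity component of $\Diff$.

On $[0,1]$, go from $\Id$ to $h$ using Fact~\ref{fact:diff}(a). On $[j+1,j+2]$, go from $hF_0^{-1}F_j$ to $hF_0^{-1}F_{j+1}$ by switching on the factors in \eqref{eq:step} in order. Use a fixed change of time that is constant near the junctions. Then $Wf_m=F_{m-1}$ on $K$, which gives (a).

Each segment of the path has the form $P\exp(tX)=\exp(tP_*X)P$, where $P_*X=(DP\cdot X)\circ P^{-1}$. Here $P$ is $C$-bi-Lipschitz, and $\|D^bP\|\le C_b2^{(b-1)j}$ for $b\geq1$. The chain rule now gives (b) and (c).
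\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Apply Proposition~\ref{prop}. Divide each field $v$ by a fixed integer and repeat it accordingly, so that $\Lip v\le d^{-1/2}$. This gives at most $Cm$ autonomous layers, with hidden maps $h_t$.

Let $v$ be a field used on $[j,j+1]$, and put $\rho_j=2^{j-m}$. Let $\tilde v$ be its piecewise affine interpolant on the standard (Kuhn) triangulation with mesh $w_j=2^{-j}\rho_j^{2/3}$. The partial derivatives of $\tilde v$ are difference quotients of $v$, so $\Lip\tilde v\le1$. The error $e=\tilde v-v$ satisfies
\[
\|e\|\le C2^jw_j^2=C2^{-m}\rho_j^{1/3},\qquad\Lip e\le C2^jw_j=C\rho_j^{2/3}.
\]

The hidden maps of the fields $\tilde v$ are $h_tg_t$, where $g_t$ is the flow of $(Dh_t)^{-1}(e\circ h_t)$. By Proposition~\ref{prop}(b), this field has norm at most $C2^{-m}\rho_j^{1/3}$ and Lipschitz constant at most $C(\Lip e+2^j\|e\|)\le C\rho_j^{2/3}$. Summing the geometric series over $j<m$ shows that $g_t$ is $C$-bi-Lipschitz and $C2^{-m}$-close to $\Id$. The new network is therefore $C$-stable and has error at most $C2^{-m}$.

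Since $\|\tilde v\|\le C2^{-j}$, all trajectories starting in $K$ stay in a fixed cube. Precomposing $\tilde v$ with the nearest-point projection onto that cube preserves these trajectories and the Lipschitz bound. The resulting field involves at most $Cw_j^{-d}=C2^{md}\rho_j^{d/3}$ hat functions. The projection and each hat function are ReLU networks whose size depends only on $d$ \cite{He}. The total number of weights is thus at most $C2^{md}$. Take the least $m$ for which the error bound $C2^{-m}$ is at most $\eps$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\R^d=\mathbb C\times\R^n$ with $n=d-2$. Put $\kappa=\min\{L-1,1\}$ and
\[
\Sp(z,y)=(ze^{i\kappa\log|z|},\,y),\qquad\Sp(0,y)=(0,y).
\]

\subsection{A lemma on solid angles}

\begin{lemma}\label{lem:angle}
Let $d\ge3$. Let $g_t:K\to\R^d$, $0\le t\le k$, be continuous and piecewise $C^1$ in $t$. Suppose that each $g_t$ is $M_0$-bi-Lipschitz and each $\dot g_t$ is $M_0$-Lipschitz. Suppose also that $g_0$ is affine and that $g_k$ is $2\eps$-close to $\Sp$ on $K$. Then
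\[
\kappa\log\frac1{32\eps}\le C\,M_0^{q'}(k+1),
\]
where $q'$ depends only on $d$.
\end{lemma}

\begin{proof}
We write $M$ for any quantity bounded by $C$ times a power of $M_0$ that depends only on $d$.

\emph{Step 1: the solid angle.} Let $\varphi$ be a smooth even probability density supported in the unit ball of $\R^n$, and let $\eta=1/(4M_0^2)$. For $(\rho,\xi)\in\R\times\R^n$ put $r=|(\rho,\xi)|$, and let
\[
\Omega=\{\rho\ge0,\ 8\eps\le r\le1/4\}.
\]
For $|y|\le1/4$ and $(\rho,\xi)\in\Omega$, define
\[
U_t(y,\rho,\xi)=\int\bigl[g_t(\rho,\,y+\xi+\eta rw)-g_t(0,\,y-\xi+\eta rw)\bigr]\varphi(w)\,dw.
\]
At $w=0$ the bracket has length at least $r/M_0$, and it deviates from that value by at most $2M_0\eta r$. Hence
\begin{equation}\label{eq:U}
|U_t|\ge r/(2M_0),\qquad|U_t|+|\dot U_t|\le Mr,\qquad|D_{\rho,\xi}U_t|\le M.
\end{equation}

Let $\alpha=|u|^{-d}\det(u,\cdot,\dots,\cdot)$ be the closed solid angle form on $\R^d\setminus\{0\}$. For fixed $y$, put $I(U)=\int_\Omega U^*\alpha$. The map $U_0$ takes values in a linear hyperplane, so $I(U_0)=0$. The map built from $\Sp$ in the same way is $U_\Sp=(\rho e^{i\kappa\log\rho},2\xi)$, and by homogeneity
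\[
I(U_\Sp)=\int_\Omega\frac{2^n\kappa\rho}{(\rho^2+4|\xi|^2)^{d/2}}\,d\rho\,d\xi=c_d\,\kappa\log\frac1{32\eps},\qquad c_d>0.
\]

By Stokes' theorem, a Lipschitz homotopy that avoids $0$ changes $I$ by the integral of $\alpha$ over the track of $\partial\Omega$. We apply this twice.

First, $|U_k-U_\Sp|\le4\eps\le r/2$ and $|U_\Sp|\ge r$, so the linear homotopy between these maps avoids $0$. It changes $I$ by at most $M\eps\int_{\partial\Omega}r^{1-d}\le M$.

Second, consider the homotopy $U_t$. By \eqref{eq:U}, its boundary integrand is at most $Mr^{-n}$. So the two hemispheres in $\partial\Omega$ contribute at most $Mk$. Therefore
\begin{equation}\label{eq:stokes}
c_d\,\kappa\log\frac1{32\eps}=\pm\int_0^kJ_t(y)\,dt+O(M(k+1)),
\end{equation}
where the sign does not depend on $y$, and
\[
J_t(y)=\int_{8\eps\le|\xi|\le1/4}\frac{\det(U_t,\dot U_t,D_\xi U_t)}{|U_t|^d}\bigg|_{\rho=0}\,d\xi.
\]

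\emph{Step 2: cancellation.} Fix a smooth probability density $\chi$ supported in $\{|y|\le1/4\}$. By \eqref{eq:stokes}, it suffices to show that $|\int J_t\chi\,dy|\le M$. Fix $t$, drop it from the notation, and set $\rho=0$, so that $r=|\xi|$.

Let $u$ and $\dot u$ be the functions $g(0,\cdot)-g(0,0)$ and $\dot g(0,\cdot)-\dot g(0,0)$, multiplied by a fixed cutoff that equals $1$ for $|y|\le3/4$ and is supported in the unit ball. Then $\|\nabla u\|_{L^2}+\|\nabla\dot u\|_{L^2}\le M$. As functions of $y$, the maps $U$ and $\dot U$ are obtained from $u$ and $\dot u$ by the Fourier multiplier
\[
\sigma(\xi,\zeta)=2i\sin(\xi\cdot\zeta)\,\hat\varphi(\eta r\zeta).
\]
We use this formula to extend them to all $y\in\R^n$.

Put $E=U-\sum_j\xi_j\partial_{\xi_j}U$. Replacing the first column $U$ by $E$ does not change the determinant. Thus the integrand of $J$ equals
\[
r^{-n}\langle E/r,\,a\rangle,\qquad a=\Gamma(U/r,\dot U/r,D_\xi U),
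\]
where $\Gamma$ is a fixed smooth function. By \eqref{eq:U}, $\Gamma$ and its gradient are bounded by $M$ at the relevant arguments.

The multiplier of $E$ is $\sigma_E=\beta(1)-\beta'(1)$, where $\beta(\lambda)=2i\sin(\lambda\xi\cdot\zeta)\hat\varphi(\lambda\eta r\zeta)$. Since $\beta$ is odd, $\sigma_E$ vanishes to third order in $s=r|\zeta|$. Together with the rapid decay of $\hat\varphi$, this gives
\begin{equation}\label{eq:symbols}
s^{-2}|\sigma_E|+|\sigma|+r|\nabla_\xi\sigma|\le Ms(1+s)^{-2}.
\end{equation}

Taking norms in $L^2(dy)$, define
\[
e(\xi)=r^{-2}\bigl\||\nabla_y|^{-1}E\bigr\|_{L^2},\qquad b(\xi)=\|\nabla_yU\|_{L^2}+\|\nabla_y\dot U\|_{L^2}+r\|\nabla_yD_\xi U\|_{L^2}.
\]
Plancherel's theorem and the chain rule give
\[
\Bigl|\int\langle E/r,a\rangle\chi\,dy\Bigr|\le e\cdot r\|\nabla_y(a\chi)\|_{L^2}\le Me\,(b+r).
\]
We have $\int_{\R^n}s^2(1+s)^{-4}r^{-n}d\xi\le C$ uniformly in $\zeta$. So \eqref{eq:symbols} implies
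\[
\int(e^2+b^2)\,r^{-n}d\xi\le M\bigl(\|\nabla u\|_{L^2}^2+\|\nabla\dot u\|_{L^2}^2\bigr)\le M.
\]
Also $\int_{r\le1}r^{2-n}d\xi\le C$. The Cauchy--Schwarz inequality now yields $|\int J\chi\,dy|\le M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose a smooth function $\theta$ with $0\le r\theta'(r)\le1$ that is constant near $0$ and equals $\log r$ for $r\ge\eps/2$. Let $f(z,y)=(ze^{i\kappa\theta(|z|)},y)$. In polar frames its derivative is a shear of size at most $\kappa$, so $f$ is a diffeomorphism in $\DL$. It is $\eps$-close to $\Sp$. Hence a network $Wh_k$ that $\eps$-approximates $f$ is $2\eps$-close to $\Sp$ on $K$. Let $W_0$ be the linear part of $W$.

\emph{The case $d=2$.} For $8\eps\le\rho\le1$, the vector $u_t(\rho)=h_t(\rho)-h_t(0)$ rotates with angular speed at most $1$. Hence the continuous argument of $u_k$ changes by at most $2k$ between $\rho=8\eps$ and $\rho=1$. A linear isomorphism takes half turns to half turns, so the argument of $W_0u_k$ changes by at most $2k+\pi$. On the other hand, $|W_0u_k(\rho)-\rho e^{i\kappa\log\rho}|\le4\eps\le\rho/2$. Thus
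\[
2k+\pi\ge\kappa\log\frac1{8\eps}-\frac\pi3 .
\]

\emph{The case $d\ge3$.} The set $h_k(K)$ contains a ball of radius $1/\Lambda$, and its image under $W$ has diameter at most $C$. So $\|W_0\|\le C\Lambda$. Since $\Sp(K)$ contains the unit ball, $Wh_k(K)$ has width at least $1$ in every direction, whereas $h_k(K)$ has diameter at most $C\Lambda$. So $\|W_0^{-1}\|\le C\Lambda$. Lemma~\ref{lem:angle} therefore applies to $g_t=Wh_t$ with $M_0=C\Lambda^2$. \qed

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

\subsection{Lemmas}

Let $\cost(g)$ be the infimum of the times $T$ such that $g$ is the time-$T$ map of a field that is $1$-Lipschitz in space and piecewise continuous in time. The cost is subadditive under composition and invariant under inversion. Let $g_t$ be a smooth path of diffeomorphisms with $\|(\partial_tDg_t)(Dg_t)^{-1}\|\le a(t)$, where $a$ is positive and continuous. A change of time shows that $\cost(g_Tg_0^{-1})\le\int_0^Ta$.

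We also use that a local diffeomorphism of $\R^d$ at bounded distance from $\Id$ is proper, and hence is a diffeomorphism.

\begin{lemma}[Following a long path of matrices]\label{lem:belt}
Let $d\ge3$ and $C_0\ge1$. There are $c_1\in(0,1/6]$ and $C_1$ with the following property. Let $B\geq1$ be an integer, and let $A:[0,B]\to GL^+(d)$ be smooth, with $A,A^{-1},A',A''$ bounded by $C_0$. Then there is a smooth family $R(\cdot,s,u)$, $(s,u)\in[0,B]\times[0,1]$, of $C_1$-bi-Lipschitz diffeomorphisms supported in $\{|x|<1/3\}$ such that
\[
R(\cdot,s,0)=\Id,\qquad R(x,s,1)=A(s)x\quad\text{for }|x|\le c_1.
\]
Its first and second derivatives in $(x,s,u)$ are bounded by $C_1$.
\end{lemma}

\begin{proof}
Write $A=Oe^Y$ with $O\in SO(d)$ and $Y$ symmetric. We first construct a smooth map $\gamma:[0,B]\times[0,1]\to SO(d)$ with $\gamma(s,0)=I$ and $\gamma(s,1)=O(s)$, whose first two derivatives are bounded independently of $B$.

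Lift $O$ to the compact, simply connected group $\mathrm{Spin}(d)$. At each integer $s$, join the identity to the lift by a shortest geodesic. This defines a uniformly Lipschitz loop on the boundary of each unit square. Such loops form a precompact set, each bounds a Lipschitz disc, and nearby loops are joined by short geodesics. They therefore bound uniformly Lipschitz discs, which together give a uniformly Lipschitz map on the rectangle.

Reparametrize this map so that it is independent of $u$ on $[0,\frac13]$ and on $[\frac23,1]$. Mollify it at a small fixed scale in an ambient Euclidean space. Restore the original values near $u=0$ and $u=1$ with a cutoff supported in those two intervals, and project back to the group. The image in $SO(d)$ is the required $\gamma$.

Let $\zeta$ be a radial cutoff that equals $1$ for $|x|\le1/6$ and $0$ for $|x|\ge1/4$. Let $R(\cdot,s,u)$ be the time-$u$ map of the field $\zeta(x)Y(s)x$, followed by $x\mapsto\gamma(s,u\zeta(x))x$. The latter map rotates each sphere about $0$, so its inverse has the same form. Take $c_1=1/(6C_0)$.
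\end{proof}

\begin{lemma}[A map with narrow gaps]\label{lem:gaps}
Let $0<\lambda<1$. For large $m$, put $\Delta=(\log m)/m$. There is a diffeomorphism $w$ of $\R$ with
\[
w(x+1)=w(x)+1,\qquad|w(x)-x|\le2,\qquad\lambda\le w'\le2m,\qquad|w''|\le C_\lambda\,m\,w'.
\]
If $\operatorname{dist}(x,\Z)\ge2\Delta$, then $w'=\lambda$ near $x$ and $\operatorname{dist}(w(x),\Z)\le\lambda/2$.
\end{lemma}

\begin{proof}
Let $\beta$ be a cutoff that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. On $[-\frac12,\frac12]$, consider $m\,\beta(m|x|-\log m)/\cosh(mx)$. Its integral lies in $[1,\pi]$. Normalize the integral to $1$ and extend periodically, obtaining $\varrho$. Then $\varrho\le m$. Also $|\varrho'|\le m\varrho+Cm$, because $\cosh(mx)\ge m/2$ where the cutoff varies. Define $w$ by $w'=\lambda+(1-\lambda)\varrho$ and $w(\frac12)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

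Let $m$ be a large integer, and put
\begin{gather*}
J=\lceil\sqrt{m/\log m}\,\rceil,\qquad B=\lceil m/J\rceil,\qquad b=2\lceil6\log_2m\rceil,\qquad\omega=2^{-b/2}\le m^{-6},\\
s_i=(i-1)(B+b),\qquad r_i=\omega\,2^{-s_i-B}.
\end{gather*}
Then $2^{-s_{i+1}}=\omega r_i$ and $r_{i+1}\le\omega^2r_i$. Apply Proposition~\ref{prop} with $s_{J+1}\ge m$ in place of $m$. It suffices to prove
\begin{equation}\label{eq:goal}
\cost(f_{s_{J+1}})\le C(B+J\log m),
\end{equation}
since the right side is at most $C\sqrt{m\log m}$ and the approximation error is at most $C2^{-m}$.

\paragraph{Step 1: blocks.}
Fix a smooth nondecreasing function $\theta$, with derivatives bounded independently of $B$, such that $\theta(\tau)=\tau$ for $\tau\le B-1$ and $\theta(\tau)=B$ for $\tau\ge B+1$. For $1\le i\le J$ and $\tau\geq0$, put
\[
G_i^\tau=f_{s_i}^{-1}f_{s_i+\theta(\tau)},\qquad G_i=G_i^{B+1},\qquad H_i=f_{s_i+B}^{-1}f_{s_{i+1}}.
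\]
Then $f_{s_{J+1}}=G_1H_1\cdots G_JH_J$. By Proposition~\ref{prop}(b), the maps $G_i^\tau$ are $C$-bi-Lipschitz, and
\begin{equation}\label{eq:G}
\begin{gathered}
\|\partial_\tau^a(G_i^\tau-\Id)\|\le C2^{-s_i},\qquad\|\partial_\tau^aDG_i^\tau\|\le C\qquad(a=0,1,2),\\
\|\partial_\tau^aD^2G_i^\tau\|\le C\omega/r_i\qquad(a=0,1).
\end{gathered}
\end{equation}

\paragraph{Step 2: making the derivative of a block nearly scalar.}
For each $n\in\Z^d$, apply Lemma~\ref{lem:belt} to
\[
A(s)=\bigl[D(f_{s_i}^{-1}f_{s_i+s})(r_in)\bigr]^{-1}.
\]
Rescale $R(\cdot,\theta(\tau),1)$ by $r_i$ and center it at $r_in$. These maps have disjoint supports. Let $R_i^\tau$ be their product, and put $P_i^\tau=G_i^\tau R_i^\tau$. This map is $C$-bi-Lipschitz and satisfies $\|\partial_\tau DP_i^\tau\|+r_i\|D^2P_i^\tau\|\le C$. Within distance $c_1r_i$ of $r_in$ we have
\[
DP_i^\tau(y)=I+\bigl[DG_i^\tau(R_i^\tau y)-DG_i^\tau(r_in)\bigr]A(\theta(\tau)).
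\]
By \eqref{eq:G}, the quantities $DP_i^\tau-I$, $\partial_\tau DP_i^\tau$ and $r_iD^2P_i^\tau$ are all $O(\omega)$ there.

Take $w$ from Lemma~\ref{lem:gaps} with $\lambda=c_1/\sqrt d$. For $0\le\tau\le m$, define
\[
V_i(x,\tau)=\bigl(r_i\,w(x^\nu/r_i-\tau/m)\bigr)_{\nu=1}^d,\qquad\Phi_i(x,\tau)=P_i^\tau(V_i(x,\tau)),\qquad N_i=D_x\Phi_i,
\]
where $x^\nu$ are the coordinates of $x$. The matrix $D_xV_i$ is diagonal with entries in $[\lambda,2m]$. Moreover,
\[
\|(\partial_\tau D_xV_i)(D_xV_i)^{-1}\|\le C,\qquad\|\partial_\tau^a(V_i-x)\|\le Cr_i\quad(a=0,1,2).
\]
The chain rule therefore gives
\begin{equation}\label{eq:Phi}
\begin{gathered}
\|N_i\|\le Cm,\qquad\|N_i^{-1}\|\le C,\qquad\|(\partial_\tau N_i)N_i^{-1}\|\le C,\qquad\|D_xN_i\|\le Cm^2/r_i,\\
\|\partial_\tau^a(\Phi_i-x)\|\le C2^{-s_i}\quad(a=0,1,2).
\end{gathered}
\end{equation}

Say that block $i$ \emph{rests} at $(x,\tau)$ if $\operatorname{dist}(x^\nu/r_i-\tau/m,\Z)\ge2\Delta$ for all $\nu$. In that case $D_xV_i=\lambda I$ nearby, and $V_i(x,\tau)$ is within $c_1r_i/2$ of $r_i\Z^d$. Hence
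\begin{equation}\label{eq:rest}
N_i=\lambda I+O(\omega)\quad\text{and}\quad\partial_\tau N_i=O(\omega)\qquad\text{where block $i$ rests.}
\end{equation}

\paragraph{Step 3: local clocks.}
Choose a smooth $1$-periodic function $\chi:\R\to[0,1]$ with $|\chi'|\le m$ and $|\chi''|\le m^2$ that vanishes within distance $3\Delta$ of $\Z$ and equals $1$ at distance at least $4\Delta$. Put $\chi_i(x,\tau)=\prod_\nu\chi(x^\nu/r_i-\tau/m)$. Let
\[
T=B+1+8dJ\log m,
\]
so that $T\le m$ for large $m$. For $0\le t\le T$, define
\[
\tau_1(x,t)=t,\qquad\tau_{i+1}(x,t)=\int_0^{\tau_i(x,t)}\chi_i(x,\tau)\,d\tau.
\]
For fixed $x$, the set $\{\tau\in[0,m]:\chi_i(x,\tau)\ne1\}$ has measure at most $8d\log m$. Consequently $\tau_i(x,T)\ge B+1$ for all $i\le J$ and all $x$. Also
\begin{equation}\label{eq:clock}
\partial_t\tau_i=\prod_{j<i}\chi_j(x,\tau_j)\in[0,1].
\end{equation}

Differentiating the recursion gives $\|\nabla\tau_{i+1}\|\le\|\nabla\tau_i\|+Cm^2/r_i$, and then $\|\nabla^2\tau_{i+1}\|\le\|\nabla^2\tau_i\|+Cm^4/r_i^2$. We sum these geometric series and differentiate \eqref{eq:clock} to obtain
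\begin{equation}\label{eq:tau}
\|\nabla\tau_{i+1}\|+\|\nabla\partial_t\tau_{i+1}\|\le Cm^2/r_i,\qquad\|\nabla^2\tau_{i+1}\|\le Cm^4/r_i^2.
\end{equation}

Let $\Psi_i^t(x)=\Phi_i(x,\tau_i(x,t))$. Then $D\Psi_i^t=N_i+\partial_\tau\Phi_i\otimes\nabla\tau_i$. Recall that $\nabla\tau_1=0$, and that $2^{-s_i}=\omega r_{i-1}$ for $i\ge2$. So \eqref{eq:Phi} and \eqref{eq:tau} give
\begin{equation}\label{eq:Psi}
D\Psi_i^t=N_i+O(m^2\omega),\qquad\partial_tD\Psi_i^t=\partial_t\tau_i\,\partial_\tau N_i+O(m^2\omega),\qquad\|D^2\Psi_i^t\|\le Cm^4/r_i.
\end{equation}
In particular, each $\Psi_i^t$ is a diffeomorphism, and
\begin{equation}\label{eq:one}
\|(\partial_tD\Psi_i^t)(D\Psi_i^t)^{-1}\|\le C.
\end{equation}

\paragraph{Step 4: running all blocks at once.}
Let $g_t=\Psi_1^t\cdots\Psi_J^t$. We claim that $\|(\partial_tDg_t)(Dg_t)^{-1}\|\le C$, and hence
\begin{equation}\label{eq:parallel}
\cost(g_Tg_0^{-1})\le CT.
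\end{equation}

Fix $x$. Put $x_J=x$, $x_{i-1}=\Psi_i^t(x_i)$ and $M_i=D\Psi_i^t(x_i)$. With dots for total $t$-derivatives,
\begin{equation}\label{eq:sum}
(\partial_tDg_t)(Dg_t)^{-1}=\sum_{i=1}^J(M_1\cdots M_{i-1})\,\dot M_iM_i^{-1}\,(M_1\cdots M_{i-1})^{-1}.
\end{equation}
Fix $t$, and let $l$ be the least index such that block $l$ does not rest at $(x_l,\tau_l(x_l,t))$. Put $l=J+1$ if there is no such index. We treat three ranges of $i$.

\emph{Indices $i>l$.} By \eqref{eq:Phi}, $|x_i-x_l|\le C\sum_{j>l}2^{-s_j}\le C\omega r_l$. By \eqref{eq:tau}, moving $y$ from $x_l$ to $x_i$ changes each number $y^\nu/r_l-\tau_l(y,t)/m$ by at most $Cm\omega<\Delta$. Thus $\chi_l(\cdot,\tau_l)$ vanishes near $(x_i,t)$. By \eqref{eq:clock}, $\Psi_i$ is independent of time near $(x_i,t)$. It follows that $\dot x_i=0$ for $i\ge l$, and $\dot M_i=0$ for $i>l$.

\emph{Indices $i<l$.} By \eqref{eq:rest} and \eqref{eq:Psi}, $M_i=\lambda I+O(m^{-4})$. Since $J\le m$, every product $M_1\cdots M_i$ with $i<l$ has condition number at most $2$. Also $\|M_i\|\le1$. Hence the recursion $\dot x_{i-1}=\partial_t\Psi_i^t(x_i)+M_i\dot x_i$, started from $\dot x_{\min(l,J)}=0$, gives
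\[
|\dot x_i|\le C\sum_{j>i}2^{-s_j}\le C\omega r_i.
\]
Therefore $\dot M_i=\partial_tD\Psi_i^t+D^2\Psi_i^t\,\dot x_i=O(m^4\omega)$. These indices contribute $O(Jm^{-2})$ to \eqref{eq:sum}.

\emph{The index $i=l$, if $l\le J$.} Here $\dot x_l=0$, so $\|\dot M_lM_l^{-1}\|\le C$ by \eqref{eq:one}. The conjugating matrix in \eqref{eq:sum} has condition number at most $2$. This proves the claim.

\paragraph{Step 5: the two ends of the path.}
For $t\in\{0,T\}$, put $V_i^t(x)=V_i(x,\tau_i(x,t))$ and $E_i^t=R_i^tV_i^t$. We have $\tau_i(\cdot,0)=0$ and $\tau_i(\cdot,T)\ge B+1$, and both $G_i^\tau$ and $R_i^\tau$ are independent of $\tau$ for $\tau\ge B+1$. Hence
\[
g_0=E_1^0\cdots E_J^0,\qquad g_T=G_1E_1^T\cdots G_JE_J^T.
\]
We claim that
\begin{equation}\label{eq:ends}
\cost(f_sE_i^tf_s^{-1})\le C\log m\qquad(0\le s\le s_i+B,\ t\in\{0,T\}).
\end{equation}

For such $s$, Proposition~\ref{prop}(b) gives $\Lip((f_s)_*Y)\le C(\Lip Y+\|Y\|/r_i)$ for every field $Y$. The parameter $u$ in Lemma~\ref{lem:belt} joins $\Id$ to $R_i^t$ in unit time, by a field with $\Lip Y+\|Y\|/r_i\le C$.

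To reach $V_i^t$, use the path $(1-u)\Id+uV_i^t$, $0\le u\le1$. By \eqref{eq:tau}, $DV_i^t$ differs by $O(m^2\omega)$ from a diagonal matrix with entries in $[\lambda,2m]$. So this is a path of diffeomorphisms, and its field satisfies
\[
\|Y\|\le Cr_i,\qquad\Lip Y\le\frac C{u+1/m}.
\]
Integrating in $u$ proves \eqref{eq:ends}.

Taking $s=0$ gives $\cost(g_0)\le CJ\log m$. Finally, start from $g_T$ and replace $E_i^T$ by $H_i$, in the order $i=1,\dots,J$. At the $i$th replacement, the factors to the left of $E_i^T$ multiply to $F=f_{s_i+B}$. The replacement is therefore composition on the left with
\[
FH_i(E_i^T)^{-1}F^{-1}=(f_{s_{i+1}}F^{-1})\,(FE_i^TF^{-1})^{-1}.
\]
The first factor costs at most $Cb\le C\log m$ by Proposition~\ref{prop}(b). The second costs at most $C\log m$ by \eqref{eq:ends}. After $J$ replacements we have reached $f_{s_{J+1}}$. Adding these costs to $\cost(g_0)$ and \eqref{eq:parallel} proves \eqref{eq:goal}. \qed

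\end{document}
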